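\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,cite}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\col}{\operatorname{col}}
\newcommand{\BR}{\mathrm{BR}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cT}{\mathcal T}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Strategically Robust Equilibria over an Infinite Horizon:
A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Velasevic, Lanzetti, and Mazumdar showed that an infinite-horizon
linear-quadratic game among strategically robust players has a stationary
linear equilibrium that is unique in a prescribed ball of gains and is found
by best-response iteration. Their theorem asks for positive definite weights,
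a stabilizing solution of each player's decoupled $\mathcal H_\infty$ problem,
a ball with the decoupled gains in its interior, and small deviation
penalties. We give a short, self-contained proof of the whole theorem under
the same hypotheses. In suitable coordinates, a best response is read off from
one linear equation. Its solution displays the best response as the decoupled
gain plus the penalty weight times a smooth function, from which the required
estimates are immediate. The proof needs no implicit-function theorem, no
perturbed Riccati equation, and no result of $\mathcal H_\infty$ theory. The
same formula gives an explicit range of penalties on which the best response
exists, is unique, and is analytic.
\end{abstract}

\begin{IEEEkeywords}
Dynamic games, Robust control, Multi-agent control, Best-response iteration.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{A}{n} agent that shares a dynamical system with others can
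seldom be sure which controllers they will run. In the strategically robust
model of Velasevic, Lanzetti, and Mazumdar~\cite{VLM}, each player therefore
hands the opponents' inputs to a fictitious adversary, who is charged with
weight $m$ for departing from the opponents' policies. Large $m$ corresponds
to trusting the others. At $m=0$ their policies are irrelevant, and the game
splits into separate $\mathcal H_\infty$ problems.

Over an infinite horizon, this splitting has a useful consequence. If the
separate problems have stabilizing solutions and the weights $m$ are small,
best-response iteration converges on a ball of gains to the only stationary
linear equilibrium in that ball~\cite[Thm.~9]{VLM}. This theorem, which has
the longest proof in~\cite{VLM}, is our subject. We do not revisit the
open-loop and finite-horizon results of that paper.

The existing proof follows the solution of a Riccati equation as its
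coefficients move. It applies the implicit-function theorem around each point
of the ball, joins the local solutions using uniqueness of stabilizing
solutions, and establishes optimality by citing $\mathcal H_\infty$
verification. It then compares value matrices, differentiates both the Riccati
equation and the equation for the gains, and bounds the resulting terms one at
a time.

In this paper, we take the trajectory as the unknown in place of the value
matrix. The cost is quadratic in the trajectory, so the first-order condition
is linear. If inputs are measured relative to the decoupled feedback, it reads
\[
(H-mZ^*Z)\,e=mZ^*Yx_0 .
\]
Here $H$ is a fixed invertible matrix, and $Y,Z$ are bounded operators, affine
in the opponents' gains. Solving for $e$ gives the best response on the whole
ball at once. The factor $m$ on the right is the reason that best responses
contract.

\subsubsection*{Contributions}
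We make two contributions.
\begin{enumerate}
\item \emph{A short proof.} We prove all three parts of~\cite[Thm.~9]{VLM},
including optimality against nonlinear, history-dependent, and non-stabilizing
deviations (Theorem~\ref{thm:main}). Apart from elementary calculus and
compactness, we use only the Neumann series and Gelfand's formula for the
spectral radius.
\item \emph{An explicit range.} Under the same feasibility assumption, our
formula gives the best response whenever the deviation penalty at zero
disturbance is strictly dominated by the state cost
(Proposition~\ref{prop:range}). This quantifies ``sufficiently small'' in the
first part of the theorem, and is not needed for its proof.
\end{enumerate}

\subsubsection*{Related work}
The model and Theorem~\ref{thm:main} are due to~\cite{VLM}, which extends the
finite-horizon study~\cite{VLM0} and builds on the static theory
of~\cite{LFBDP}. We know of no other proof of the theorem. Our tools are
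classical. Lukes and Russell~\cite{LR} treat linear-quadratic games as
quadratic forms on a Hilbert space. Closest to our method is the operator
approach to Riccati equations, which obtains the stabilizing solution by
inverting a Toeplitz operator; see Ionescu and Weiss~\cite{IW}, and
Malinen~\cite{Mal}, whose use of the word ``critical'' we follow. Completion
of squares along trajectories is standard~\cite{Wil}. Over an infinite
horizon, the worst-case feedback need not be a saddle-point
strategy~\cite{Mag}, and we borrow from Ba\c{s}ar and Bernhard~\cite{BB} the
idea of letting the adversary play it in open loop. Perturbation results for
Riccati equations, such as~\cite{Del,KPC}, are in the spirit of the original
proof, and we do not use them. Our final step starts from the same
componentwise Lipschitz bound as~\cite{VLM} and is a standard argument for
matrix-valued contraction constants~\cite{OR}. Our contribution is to combine
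these ideas in coordinates that make the dependence on $m$ and on the
opponents explicit. Every step is proved below.

\subsubsection*{Notation}
Vectors carry the Euclidean norm, and matrices and linear maps the induced
norm. For any symmetric $Q$, we abbreviate $x^\top Qx$ by $\norm{x}_Q^2$. A
matrix is Schur if its spectral radius $\rho$ is below one. We write $\ell_2$
for the Hilbert space of square-summable vector sequences indexed by $t\ge0$,
and $Z^*$ for the adjoint of $Z$. Inequalities between vectors hold entrywise.

\section{Dynamics, costs, and best responses}

There are $N\ge2$ players, and the state $x_t\in\reals^n$ obeys
$x_{t+1}=Ax_t+\sum_jB^ju_t^j$. Let $K=(K^1,\ldots,K^N)$ be a profile of
feedback gains. We stack the gains of the opponents of player $i$ vertically
in $K^{-i}$, and their input matrices horizontally in $B^{-i}$. Player $i$
evaluates a policy $\pi$ on the fictitious system
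\begin{equation}\label{eq:dyn}
x_{t+1}=Ax_t+B^iu_t+B^{-i}d_t,
\end{equation}
where $u_t=\pi_t(x_0,\ldots,x_t)$ and an adversary chooses
$d_t=\sigma_t(x_0,\ldots,x_t)$. All measurable $\pi_t$ and $\sigma_t$ are
allowed. The stage cost and the robust cost are
\begin{align*}
l^i(x,u,d)&\coloneqq\norm{x}_{Q^i}^2+\norm{u}_{R^i}^2-s^i\norm{d}^2\\
&\qquad-m^i\norm{d-K^{-i}x}^2,\\
J^i(\pi,K^{-i})&\coloneqq\sup_\sigma\,\limsup_{T\to\infty}
\sum_{t<T}l^i(x_t,u_t,d_t).
\end{align*}

\begin{definition}[best response and equilibrium]\label{def:eq}
A gain is a \emph{best response} to $K^{-i}$ if its stationary linear policy
minimizes $J^i(\cdot,K^{-i})$ over all policies, for every $x_0$. If exactly
one gain does so, we call it $\BR^i(K^{-i})$, and we set
$\BR(K)\coloneqq(\BR^i(K^{-i}))_{i=1}^N$. A profile $K$ is a \emph{stationary
linear strategically robust dynamic equilibrium} if each $K^i$ is a best
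response to $K^{-i}$.
\end{definition}

The standing hypothesis concerns only the case $m^i=0$. It is
\cite[Assumption~3]{VLM}, with the equations of the stabilizing solution
written out.

\begin{assumption}[decoupled feasibility]\label{ass:feas}
For each $i$, we have $Q^i\succ0$, $R^i\succ0$, and $s^i>0$. Moreover, there
are $P_\infty^i\succ0$ and $\Gamma^i=\col(K_\infty^i,L_\infty^i)$ such that,
with $G^i\coloneqq[B^i\ B^{-i}]$ and
$H^i\coloneqq\operatorname{diag}(R^i,-s^iI)+(G^i)^\top P_\infty^iG^i$,
\begin{equation}\label{eq:are}
\begin{aligned}
H^i\Gamma^i&=-(G^i)^\top P_\infty^iA,\\
P_\infty^i&=Q^i+A^\top P_\infty^iA-(\Gamma^i)^\top H^i\Gamma^i,
\end{aligned}
\end{equation}
$(B^{-i})^\top P_\infty^iB^{-i}\prec s^iI$, and
$F^i\coloneqq A+G^i\Gamma^i$ is Schur.
\end{assumption}

The upper diagonal block of $H^i$ is positive definite and the lower one is
negative definite. Hence the Schur complement of the upper block is negative
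definite, and $H^i$ is invertible.

\section{The infinite horizon: existence, uniqueness, and computation}

We first state the theorem, and then the formula on which our proof rests.

\subsection{The equilibrium theorem}

\begin{theorem}[{\cite[Thm.~9]{VLM}}]\label{thm:main}
Let Assumption~\ref{ass:feas} hold. Choose $\bar k_0>0$, not depending on
$m^1,\ldots,m^N$, and put
$\cB_0\coloneqq\{K:\max_j\norm{K^j}\le\bar k_0\}$.
\begin{enumerate}
\item[\textnormal{(a)}] If $m^1,\ldots,m^N>0$ are small enough, each player has
exactly one best response at each $K\in\cB_0$, and it is continuously
differentiable in $K$. In particular, $K_0^i\coloneqq\BR^i(0)$ is defined, and
the matrix $C$ with entries $C_{ii}\coloneqq0$ and
\[
C_{ij}\coloneqq\sup_{K\in\cB_0}\norm{D_{K^j}\BR^i(K^{-i})},\qquad j\ne i,
\]
is finite.
\item[\textnormal{(b)}] In the setting of \textnormal{(a)}, suppose that
\begin{equation}\label{eq:cond}
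\rho(C)<1,\qquad
\norm{K_0^i}+\bar k_0\sum_{j}C_{ij}\le\bar k_0\quad\forall i.
\end{equation}
Then $\BR$ maps $\cB_0$ into itself and has exactly one fixed point $K_\star$
there. This point is the only stationary linear strategically robust dynamic
equilibrium in $\cB_0$. From any start in $\cB_0$, the iterates of $\BR$ tend
to $K_\star$ geometrically, with asymptotic root rate at most $\rho(C)$.
\item[\textnormal{(c)}] As $\max_im^i\to0$, we have
$K_0^i=K_\infty^i+O(m^i)$ and $C_{ij}=O(m^i)$, with constants that do not
depend on $m^1,\ldots,m^N$. If $\bar k_0>\max_i\norm{K_\infty^i}$,
then~\eqref{eq:cond} holds for all small enough $m^1,\ldots,m^N>0$.
\end{enumerate}
\end{theorem}

\subsection{A formula for the best response}\label{sec:formula}

Fix a player, drop the index $i$, and write $D\coloneqq B^{-i}$ and
$\Lambda\coloneqq K^{-i}$. We describe the inputs by their offset $e\in\ell_2$
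from the decoupled feedback:
\begin{equation}\label{eq:coord}
\col(u_t,d_t)=\Gamma x_t+e_t,\qquad x_{t+1}=Fx_t+Ge_t .
\end{equation}
Since $\sum_t\norm{F^t}<\infty$, the sequences $x,u,d$ lie in $\ell_2$ and are
bounded linear functions of $(x_0,e)$. These functions involve neither $m$ nor
$\Lambda$. The adversary's deviation from the opponents is therefore
\begin{equation}\label{eq:YZ}
(d_t-\Lambda x_t)_{t\ge0}=Yx_0+Ze,
\end{equation}
with bounded operators $Y$ and $Z$ that are affine in $\Lambda$ and
independent of $m$.

Let $H$ act on $\ell_2$ term by term, let $Ee$ be the $u$-block of $e_0$, and
set $W\coloneqq H-mZ^*Z$. Whenever $W$ has a bounded inverse, define the
matrices
\begin{align}
\widehat K&\coloneqq K_\infty+m\,EW^{-1}Z^*Y,\label{eq:K}\\
P&\coloneqq P_\infty-m\,Y^*Y-m^2\,Y^*ZW^{-1}Z^*Y.\label{eq:P}
\end{align}
We will show that, for small $m$, these are the best response and its value
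matrix. Parts~(a) and~(c) of Theorem~\ref{thm:main} can then be read
from~\eqref{eq:K}. A separate argument says how small $m$ has to be for the
formula to apply.

\begin{proposition}[explicit range]\label{prop:range}
Let Assumption~\ref{ass:feas} hold. If $m>0$ and
$m\Lambda^\top\Lambda\prec Q$, then $W$ has a bounded inverse, and
$\widehat K$ is the unique best response to $\Lambda$. It is real analytic in
$(m,\Lambda)$ on this set. In particular, the conclusion of
Theorem~\ref{thm:main}\textnormal{(a)} holds whenever
\[
0<m^i(N-1)\bar k_0^2<\lambda_{\min}(Q^i)\qquad\forall i.
\]
\end{proposition}

The bound involves only the state weight, the number of players, and the
radius of the ball. In particular, it does not deteriorate as $s^i$ approaches
the attenuation threshold. It concerns the best response alone: for the
convergence in part~(b), we still require~\eqref{eq:cond}.

\section{Conclusion}

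Given stabilizing solutions of the decoupled problems, the infinite-horizon
theorem of~\cite{VLM} follows from one linear equation and a direct check of
optimality. The equation replaces the continuation of Riccati solutions and
the estimates of their derivatives. It also makes the range of penalties in
part~(a) explicit. As in~\cite{VLM}, uniqueness of the equilibrium is asserted
only among stationary linear profiles in the chosen ball.

\section{Proofs}

Section~\ref{sec:pf_formula} derives~\eqref{eq:K},
Section~\ref{sec:pf_verify} shows that it is optimal, and
Section~\ref{sec:pf_main} deduces Theorem~\ref{thm:main}.
Section~\ref{sec:pf_range} is needed only for Proposition~\ref{prop:range}.
We keep the notation of Section~\ref{sec:formula}, take $m\ge0$, and write
$v=\col(u,d)$ and $z=(x,u,d)$.

\subsection{The critical trajectory}\label{sec:pf_formula}

Let $\cT$ be the space of square-summable solutions $(z_t)_{t\ge0}$
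of~\eqref{eq:dyn}, and let $\cT_0$ consist of those with $x_0=0$. The total
cost $\cJ(z)\coloneqq\sum_tl(z_t)$ is a quadratic form on $\cT$. We call
$z^\star\in\cT$ \emph{critical} if the first variation of $\cJ$ at $z^\star$
vanishes along $\cT_0$, that is, if
\begin{equation}\label{eq:crit}
\cJ(z^\star+\delta)=\cJ(z^\star)+\cJ(\delta)\qquad\forall\delta\in\cT_0 .
\end{equation}

\begin{lemma}[critical trajectories]\label{lem:crit}
If $W$ has a bounded inverse, exactly one critical trajectory starts at each
$x_0$, and it is linear in $x_0$. Its first control is $\widehat Kx_0$ and its
total cost is $\norm{x_0}_P^2$.
\end{lemma}

\begin{proof}
Expanding both sides and using~\eqref{eq:are} gives, for all $x$ and $v$,
\begin{multline}\label{eq:square}
\norm{x}_Q^2+\norm{u}_R^2-s\norm{d}^2+\norm{Ax+Gv}_{P_\infty}^2\\
=\norm{x}_{P_\infty}^2+\norm{v-\Gamma x}_H^2 .
\end{multline}
By~\eqref{eq:coord}, the pair $(x_0,e)\in\reals^n\times\ell_2$ is a system of
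linear coordinates on $\cT$. Sum~\eqref{eq:square} along a trajectory in
$\cT$, where $x_t\to0$, and subtract the deviation penalty. By~\eqref{eq:YZ},
\begin{equation}\label{eq:J}
\cJ=\norm{x_0}_{P_\infty}^2+\langle e,He\rangle-m\norm{Yx_0+Ze}^2 .
\end{equation}
A trajectory is critical exactly when the gradient in $e$ vanishes, that is,
when $We=mZ^*Yx_0$. Solving for $e$ and substituting into
$u_0=K_\infty x_0+Ee$ and~\eqref{eq:J} gives~\eqref{eq:K} and~\eqref{eq:P}.
\end{proof}

\subsection{Optimality among all policies}\label{sec:pf_verify}

\begin{lemma}[verification]\label{lem:verify}
Suppose that $W$ has a bounded inverse and that
\begin{equation}\label{eq:signs}
m\Lambda^\top\Lambda\prec Q,\qquad P\succeq0,\qquad D^\top PD\preceq sI .
\end{equation}
Then $\widehat K$ is the unique best response to $\Lambda$.
\end{lemma}

\begin{proof}
Let $z^\star$ be the critical trajectory from $x_0$.

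\emph{Step 1: the gain $\widehat K$ costs at most $\norm{x_0}_P^2$.}
The tail $(z^\star_{t+1})_{t\ge0}$ is critical, because a trajectory in
$\cT_0$ remains in $\cT_0$ when delayed by one step. Now consider the
trajectory that starts at $x_0$, applies an input $v$, and then follows the
critical trajectory from $Ax_0+Gv$. It is affine in $v$, it equals $z^\star$
at $v=v_0^\star$, and its total cost is
\[
g(v)\coloneqq l(x_0,u,d)+\norm{Ax_0+Gv}_P^2 .
\]
Hence $\nabla g(v_0^\star)=0$ and $g(v_0^\star)=\norm{x_0}_P^2$. Since
$D^\top PD\preceq sI$, the function $g$ is concave in $d$, so $d_0^\star$
maximizes it when $u=u_0^\star=\widehat Kx_0$. As $x_0$ was arbitrary,
\[
l(x,\widehat Kx,d)\le\norm{x}_P^2-\norm{(A+B\widehat K)x+Dd}_P^2
\]
for all $x$ and $d$. Telescoping and using $P\succeq0$, every partial sum of
the cost under $\widehat K$ is at most $\norm{x_0}_P^2$, whatever the
adversary does.

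\emph{Step 2: every policy $\pi$ satisfies}
\begin{equation}\label{eq:lower}
J(\pi,\Lambda)\ge\norm{x_0}_P^2+\norm{\pi_0(x_0)-\widehat Kx_0}_R^2 .
\end{equation}
Let the adversary play the fixed sequence $(d_t^\star)$ against $\pi$, and
write the resulting trajectory as $z^\star+\delta$. Then $\delta$
solves~\eqref{eq:dyn} from the zero state and has the form
$\delta_t=(\xi_t,\nu_t,0)$. By~\eqref{eq:signs}, for some $c>0$,
\begin{equation}\label{eq:pos}
l(\delta_t)=\norm{\xi_t}_{Q-m\Lambda^\top\Lambda}^2+\norm{\nu_t}_R^2
\ge c\norm{\delta_t}^2 .
\end{equation}
Young's inequality then gives
$l(z_t^\star+\delta_t)\ge\frac c2\norm{\delta_t}^2-c'\norm{z_t^\star}^2$ for a
constant $c'$. If $\delta\notin\ell_2$, the partial sums of the cost therefore
tend to $+\infty$. If $\delta\in\ell_2$, then by~\eqref{eq:crit}
and~\eqref{eq:pos} they tend to
$\norm{x_0}_P^2+\cJ(\delta)\ge\norm{x_0}_P^2+\norm{\nu_0}_R^2$. Since
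$\nu_0=\pi_0(x_0)-\widehat Kx_0$, this proves~\eqref{eq:lower}.

The two steps show that $\widehat K$ is optimal for every $x_0$.
By~\eqref{eq:lower}, any other gain is strictly worse for some $x_0$.
\end{proof}

\subsection{Proof of the equilibrium theorem}\label{sec:pf_main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Parts (a) and (c).}
Fix a player, and let $\Lambda$ range over the compact set
$\mathcal K\coloneqq\{K^{-i}:K\in\cB_0\}$. Choose $\bar m>0$ with
$\bar m\norm{H^{-1}}\norm{Z}^2<1$ on $\mathcal K$. Since $W$ is polynomial in
$(m,\Lambda)$, the Neumann series shows that $W^{-1}$ exists and is analytic
on a neighborhood of the compact set $[0,\bar m]\times\mathcal K$. On that
set, $W^{-1}$ is therefore bounded, and so are $EW^{-1}Z^*Y$ and its
derivative in $\Lambda$. Thus~\eqref{eq:K} and~\eqref{eq:P} give
\begin{equation}\label{eq:rates}
\begin{gathered}
\widehat K=K_\infty+O(m),\qquad D_\Lambda\widehat K=O(m),\\
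P=P_\infty+O(m),
\end{gathered}
\end{equation}
uniformly on $\mathcal K$. At $m=0$, the three inequalities
in~\eqref{eq:signs} are strict by Assumption~\ref{ass:feas}. They therefore
hold on all of $\mathcal K$ for small $m$, and Lemma~\ref{lem:verify} gives
$\BR^i=\widehat K$. This proves~(a) and the two rates in~(c). As
$\max_im^i\to0$, we get $C\to0$ and $K_0^i\to K_\infty^i$,
so~\eqref{eq:cond} eventually holds if $\bar k_0>\max_i\norm{K_\infty^i}$.

\emph{Part (b).}
Let $\Delta(K,K')$ be the vector with entries $\norm{K^j-K'^j}$. On the convex
set $\cB_0$, the mean-value inequality gives
\begin{equation}\label{eq:lip}
\Delta\bigl(\BR(K),\BR(K')\bigr)\le C\,\Delta(K,K').
\end{equation}
Taking $K'=0$ and using~\eqref{eq:cond} yields $\BR(\cB_0)\subseteq\cB_0$. The
images $\mathcal X_k$ of $\cB_0$ under $k$ iterations of $\BR$ are thus
nonempty, compact, and nested. By~\eqref{eq:lip}, the diameter of
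$\mathcal X_k$ in the norm $\max_j\norm{K^j}$ is at most
$2\bar k_0\norm{C^k}_\infty$, where $\norm{\cdot}_\infty$ is the maximum row
sum. Since $\norm{C^k}_\infty^{1/k}\to\rho(C)<1$, these sets shrink to a
single point $K_\star$, with root rate at most $\rho(C)$. The $k$th iterate
from any start lies in $\mathcal X_k$, which gives the convergence claim. The
point $\BR(K_\star)$ and every fixed point in $\cB_0$ lie in all the
$\mathcal X_k$, so they equal $K_\star$. Finally, by~(a) and
Definition~\ref{def:eq}, a profile in $\cB_0$ is an equilibrium if and only if
$\BR$ fixes it.
\end{proof}

\subsection{Proof of the explicit range}\label{sec:pf_range}

\begin{proof}[Proof of Proposition~\ref{prop:range}]
We check the hypotheses of Lemma~\ref{lem:verify} by splitting $\cT_0$ into
\[
\cT_+\coloneqq\{\delta\in\cT_0:d=0\},\quad
\cT_-\coloneqq\{\delta\in\cT_0:u=K_\infty x\}.
\]
When $u=K_\infty x$, only the $d$-block of $v-\Gamma x$ is nonzero, and $H$ is
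negative definite on that block. Taking also $d=0$ in~\eqref{eq:square} gives
$\norm{x}_Q^2+\norm{(A+BK_\infty)x}_{P_\infty}^2\le\norm{x}_{P_\infty}^2$, so
$A+BK_\infty$ is Schur. Consequently, every $\delta\in\cT_0$ is a sum
$\delta_++\delta_-$ with $\delta_\pm\in\cT_\pm$: take for $\delta_-$ the
response from the zero state to the same disturbance under $u=K_\infty x$.

\emph{Step 1: $W$ is invertible.}
Let $e=e_++e_-$ be the coordinates of this splitting. On $\cT_0$ we have
$\cJ=\langle e,We\rangle$, and $\norm{e}$ is at most a constant times
$\norm{\delta}$. By~\eqref{eq:pos} on $\cT_+$ and~\eqref{eq:J} on $\cT_-$,
there is $\eta>0$ with
\[
\langle e_+,We_+\rangle\ge\eta\norm{e_+}^2,\qquad
\langle e_-,We_-\rangle\le-\eta\norm{e_-}^2 .
\]
Put $r\coloneqq(\norm{e_+}^2+\norm{e_-}^2)^{1/2}$, so that
$\norm{e_+\pm e_-}\le\sqrt2\,r$. Since $W$ is self-adjoint,
\[
\eta r^2\le\langle e_+-e_-,We\rangle\le\sqrt2\,r\norm{We}.
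\]
Hence $\norm{We}\ge\frac\eta2\norm{e}$ for all $e$. A self-adjoint operator
that is bounded below has a bounded inverse.

\emph{Step 2: $0\preceq P\preceq P_\infty$.}
Let $z^0\in\cT$ start at $x_0$ with $d=0$ and $u=K_\infty x$. Write the
critical trajectory from $x_0$ as $z^\star=z^0+\delta_++\delta_-$. Then
$z^\star-\delta_-$ has $d=0$, and $z^\star-\delta_+$ has $u=K_\infty x$.
Using~\eqref{eq:pos}, then~\eqref{eq:crit} twice, and finally~\eqref{eq:J},
\[
0\le\cJ(z^\star-\delta_-)\le\cJ(z^\star)\le\cJ(z^\star-\delta_+)
\le\norm{x_0}_{P_\infty}^2 .
\]
Since $\cJ(z^\star)=\norm{x_0}_P^2$, the claim follows.

Step~2 and Assumption~\ref{ass:feas} give~\eqref{eq:signs}, so
Lemma~\ref{lem:verify} applies. Formula~\eqref{eq:K} is analytic wherever $W$
is invertible. The last assertion follows from
$\norm{K^{-i}}^2\le(N-1)\bar k_0^2$ on $\cB_0$ and the compactness of $\cB_0$.
\end{proof}

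\begin{thebibliography}{99}

\bibitem{VLM}
B.~Velasevic, N.~Lanzetti, and E.~Mazumdar, ``Strategically robust multi-agent
control,'' arXiv:2611.16388, 2026.

\bibitem{VLM0}
B.~Velasevic, N.~Lanzetti, and E.~Mazumdar, ``Strategically robust linear
quadratic dynamic games,'' arXiv:2604.22318, 2026.

\bibitem{LFBDP}
N.~Lanzetti, S.~Fricker, S.~Bolognani, F.~D\"orfler, and D.~Paccagnan,
``Strategically robust game theory via optimal transport,'' arXiv:2507.15325,
2025.

\bibitem{LR}
D.~L. Lukes and D.~L. Russell, ``A global theory for linear-quadratic
differential games,'' \emph{J. Math. Anal. Appl.}, vol.~33, 1971.

\bibitem{IW}
V.~Ionescu and M.~Weiss, ``Continuous and discrete-time Riccati theory: A
Popov-function approach,'' \emph{Linear Algebra Appl.}, vol.~193, 1993.

\bibitem{Mal}
J.~Malinen, ``Discrete time $H^\infty$ algebraic Riccati equations,'' doctoral
thesis, Helsinki University of Technology, 2000.

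\bibitem{Wil}
J.~C. Willems, ``Least squares stationary optimal control and the algebraic
Riccati equation,'' \emph{IEEE Trans. Autom. Control}, vol.~16, 1971.

\bibitem{Mag}
E.~F. Mageirou, ``Values and strategies for infinite time linear quadratic
games,'' \emph{IEEE Trans. Autom. Control}, vol.~21, 1976.

\bibitem{BB}
T.~Ba\c{s}ar and P.~Bernhard, \emph{$H^\infty$-Optimal Control and Related
Minimax Design Problems: A Dynamic Game Approach}. Birkh\"auser, 2008.

\bibitem{Del}
D.~F. Delchamps, ``Analytic feedback control and the algebraic Riccati
equation,'' \emph{IEEE Trans. Autom. Control}, vol.~29, 1984.

\bibitem{KPC}
M.~M. Konstantinov, P.~Hr. Petkov, and N.~D. Christov, ``Perturbation analysis
of the discrete Riccati equation,'' \emph{Kybernetika}, vol.~29, no.~1,
pp.~18--29, 1993.

\bibitem{OR}
J.~M. Ortega and W.~C. Rheinboldt, \emph{Iterative Solution of Nonlinear
Equations in Several Variables}. Academic Press, 1970.

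\end{thebibliography}

\end{document}
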